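# Error Bounds for Chebyshev Projection and Parameterized Expectations Algorithms in Strongly Concave Models with Borrowing or Irreversibility Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chebyshev methods are widely used to solve dynamic models with occasionally binding constraints. The usual error analysis does not reach them, because polynomial fitting is neither monotone nor shape preserving. This paper proves three theorems for models with finitely many shocks and a smooth, strongly concave return, when each one period problem is solved globally.

The first allows any number of endogenous states and convex constraints that do not involve the current endogenous state. With $N$ nodes per axis, every solution of the Chebyshev collocation equations has value error $O(N^{-2})$ and policy error $O(N^{-1})$, up to logarithms. Value iteration approaches this accuracy from any initial guess. The second gives a global bound $O(\log N/N)$ for the Wright–Williams parameterized expectations algorithm, with one endogenous state and the same constraints. The third treats that algorithm under irreversible investment. Under a nondegeneracy condition, its collocation equations have, for large $N$, a solution whose expectation, policy and Lagrange multiplier have error $O(N^{-1})$, up to logarithms. The powers of $N$ for the value function and the expectation are optimal.

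**Keywords:** projection methods, parameterized expectations, occasionally binding constraints.

**JEL Classification:** C61, C63, C65

## 1. Introduction

Christiano and Fisher (2000) compared algorithms for the growth model with irreversible investment. They recommended a Parameterized Expectations Algorithm (PEA) built on Chebyshev polynomials, one of the projection methods described by Judd (1992). Pierri (n.d.) pointed out that the recommendation rests on numerical evidence: the smooth methods that estimate Lagrange multipliers had no error bounds. He therefore analyzed benchmark algorithms, which combine a logarithmic barrier with piecewise linear or variation diminishing approximation. Whether the Chebyshev methods themselves converge was left open.

The obstacle is well known. If $\Pi$ is an approximation operator and $T$ is the Bellman operator, the standard argument makes $\Pi T$ a contraction when $\beta\|\Pi\|<1$. The norm of Chebyshev interpolation is unbounded in the number of nodes, so this condition eventually fails for every discount factor. Value iteration with an expansive approximation can in fact diverge (Tsitsiklis and Van Roy, 1996).

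Most existing results avoid the obstacle. Santos and Vigo-Aguiar (1998) obtain second order accuracy for piecewise linear interpolation and interior solutions. Judd and Solnick (1994) preserve shape. Stachurski (2008) and Kristensen et al. (2020) work with approximations under which the operator remains a contraction. Munos and Szepesvári (2008) allow expansive operators, but their consistency result uses smoothing by the transition kernel, which a finite Markov chain does not provide. For Hamilton–Jacobi equations, high order schemes are usually truncated or filtered (Warin, 2013; Bokanowski et al., 2016). For the PEA, Marcet and Marshall (1994) prove an asymptotic result for a simulation based version under strong assumptions.

This paper bounds the error of the Chebyshev methods with no barrier, filter or shape correction. Shocks are finite, the return is strongly concave in the sense of Assumption 1, and one period problems are solved globally.

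Theorem 3.1 covers value iteration with a general linear approximation operator in any dimension, for constraints such as borrowing limits that do not involve the current endogenous state. Its policy bound depends on the curvature of the return and not otherwise on the discount factor. Theorem 3.2 covers the collocation and Galerkin versions of the PEA, with one endogenous state and the same constraints. Both results are global. Theorem 3.3 covers irreversible investment. Under a nondegeneracy condition it shows that accurate collocation solutions exist. It also shows that every solution that satisfies a second order condition is accurate. To my knowledge these are the first convergence rates for these algorithms in such models.

Two ideas are used. First, the maximization step converts a small policy error into a small error in the *derivative* of the updated value function. Approximation then gains a factor close to $1/N$, which outweighs $\|\Pi\|$. The closest precedent is Ferretti (2002), who uses regularity produced by the optimization step to prove convergence of high order semi-Lagrangian schemes. The use of one sided derivative bounds recalls Nessyahu and Tadmor (1992).

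Second, a binding irreversibility constraint passes oscillations from one period to the next without smoothing them. The proof shows that depreciation shifts their frequency, so that interpolation cannot sustain them.

Section 2 describes the model and the algorithms. Section 3 states the results and Section 4 discusses their limits. The proofs are in the Appendix.

## 2. Preliminaries

### 2.1 The Model

The endogenous state $k$ lies in a compact box $K\subset\mathbb R^n$ with nonempty interior. The shock $z$ follows a Markov chain on a finite set $Z$ with transition matrix $Q$, and $\beta\in(0,1)$. For continuous functions on $K\times Z$ define

$$QV(y,z)=\sum_{z'}Q(z,z')V(y,z'),\qquad SP(k,z)=\max_{y\in\Gamma(k,z)}\{u(k,y,z)+\beta P(y,z)\}.$$

Let $Y_P(k,z)$ be the set of maximizers. The Bellman operator is $T=SQ$, its fixed point is $W$, and $E=QW$ is the expected value function. The optimal policy is $g$. Norms of functions are sup norms, and $z$ is often omitted.

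**Assumption 1:** Each $u(\cdot,\cdot,z)$ is $C^2$ on $K\times K$, with Hessian of norm at most $L$. For some $\eta>0$ and $|\nu|\le L/2$, the function
$$u(k,y,z)+\nu(\beta|y|^2-|k|^2)+\tfrac{\eta}{2}|y|^2$$
is concave in $(k,y)$.

The term in $\nu$ telescopes along any plan, a device familiar from turnpike theory (McKenzie, 1986). The growth model $u=U(F(k,z)-y)$, with $U'>0$, $U''<0$ and $F_{kk}<0$, satisfies the assumption with $\nu=0$. The savings and storage models $u=U(Rk+z-y)$, with $U''<0$, satisfy it whenever $\beta R^2\neq1$: take $\nu$ small and of sign opposite to $\beta R^2-1$.

Suppose $U$ is singular at zero and optimal consumption is bounded away from zero. One can then replace $U$, below a smaller positive level, by its second order Taylor polynomial. The one period objective remains concave and is unchanged near its maximizer, so $W$ and $g$ are unaffected.

The constraints take one of two forms.

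**Assumption 2A:** $\Gamma(k,z)=\Gamma(z)$ is a nonempty compact convex subset of $K$. In this case set $\rho=0$.

**Assumption 2B:** $K=[a,b]$ with $a>0$, and $\Gamma(k,z)=\{y\in K:y\ge\rho k\}$ with $\rho\in(0,1)$. Moreover $u_{ky}>0$ and $a<g<b$.

Assumption 2A includes borrowing limits, nonnegative inventories and collateral requirements that link the components of $y$. Assumption 2B is irreversible investment with depreciation rate $1-\rho$. The growth model has $u_{ky}>0$ when $F_k>0$. The condition $a<g<b$ concerns only the artificial endpoints of $K$.

### 2.2 Differentiability of the Value Function

Define the shadow price of the constraints by
$$\lambda(k,z)=-u_y(k,g(k,z),z)-\beta\nabla E(g(k,z),z).$$
For a lower bound on a component of $y$, the corresponding component of $\lambda$ is the Lagrange multiplier. The following facts are standard.

**Lemma 2.1:** Under Assumption 1 and either 2A or 2B, $W-\nu|k|^2$ is concave, $g$ is single valued, $\nabla W$ and $g$ are Lipschitz on $K$, and
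$$\nabla W=u_k(k,g,z)-\rho\lambda .$$
Under 2A the Lipschitz constants of $\nabla W$ and $g$ are at most $L$ and $L/\eta$.

*Proof:* see the Appendix.

By continuity, strict complementarity fails at any state where a constraint starts to bind. One part of Theorem 3.3 uses the following substitute.

**Assumption 3:** There are a finite nonempty set $\mathcal F\subset K$ and $c,q>0$ such that, for all $(k,z)$,
$$(g(k,z)-\rho k)+\lambda(k,z)\ge c\,\operatorname{dist}(k,\mathcal F)^q .$$

### 2.3 Approximation Methods

Let $\Pi$ be a bounded linear operator of finite rank on $C(K)$, applied separately for each $z$. Theorem 3.1 uses only a constant $\kappa$ such that
$$\|f-\Pi f\|\le\kappa\operatorname{Lip}(f)\quad\text{for all Lipschitz }f.\tag{1}$$
Tensor Chebyshev interpolation with $N\ge2$ nodes per axis has norm $O(\log^nN)$. Jackson's theorem (Timan, 1963) and Lemma 2.1 then give, under 2A,
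$$\kappa\le C\frac{\log^nN}{N},\qquad\|W-\Pi W\|\le CL\frac{\log^nN}{N^2},\tag{2}$$
where $C$ depends only on $K$.

For the PEA let $K=[a,b]$, and define the angle $\vartheta(k)\in[0,\pi]$ by $k=\frac{a+b}2+\frac{b-a}2\cos\vartheta(k)$. Given $N'\ge N\ge2$, the nodes $k_j$ have angles $\theta_j=(2j-1)\pi/(2N')$, $1\le j\le N'$. Here $\Pi f$ is the least squares fit to the nodal values of $f$ by a polynomial of degree less than $N$. The case $N'=N$ is collocation and the case $N'>N$ is the Galerkin method. Throughout,
$$h=\frac{\log N}{N}.$$
The total variation of $f$ on an interval $J$ is $\operatorname{Var}(f;J)$, and $|J|$ is the length of $J$.

**Lemma 2.2:** Let $B,\delta\ge0$, and suppose $\operatorname{Var}(f;J)\le B(|J|+\delta)$ for all intervals $J\subset K$. Then
$$\int_J|\Pi f-f|\le CBh(|J|+\delta),\qquad\|\Pi f-f\|\le CB(\delta+h).$$
For $J$ inside a compact interval $K'\subset(a,b)$, also
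$$\operatorname{Var}(\Pi f;J)\le CB(|J|+\delta)\log N.$$
The constants depend only on $K$ and, in the last bound, on $K'$.

*Proof:* see the Appendix.

### 2.4 Fixed Point Algorithms

**Algorithm 1 (projected value iteration)**

I) Choose any continuous $V_0$.

II) Given $V_t$, let $g_t$ be any selection from $Y_{QV_t}$. Estimate the shadow price by
$$\lambda_t(k,z)=-u_y(k,y,z)-\beta\sum_{z'}Q(z,z')\,u_k(y,g_t(y,z'),z'),\qquad y=g_t(k,z).$$

III) Compute a continuous $V_{t+1}$ with $\|V_{t+1}-\Pi TV_t\|\le\zeta$, where $\zeta\ge0$ allows for numerical error.

The second algorithm approximates the expected marginal value $E'$ as a function of next period's state. This is the parameterization of Wright and Williams (1982), one of those studied by Christiano and Fisher.

Fix a $C^2$ function $\phi:\mathbb R\to\mathbb R$ whose derivative lies between two positive constants, and let $\psi=\phi^{-1}$. The examples are the identity and the exponential modified outside a compact interval.

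**Algorithm 2 (PEA)**

I) Given a continuous $p=p_t$, let $P$ be an antiderivative of $p$ in $y$.

II) At each node $k$ and for each $z$, find $y\in Y_P(k,z)$ and set
$$\lambda_p=-u_y(k,y,z)-\beta p(y,z),\qquad m(k,z)=u_k(k,y,z)-\rho\,\mathbf 1_{\{\rho k>a\}}\max\{\lambda_p,0\}.$$
If there are several maximizers, any convex combination of their values of $m$ is allowed.

III) Set $p_{t+1}=\phi(\Pi\psi(Qm))$.

A *solution of the PEA* is a function $p$ that is reproduced by these steps for some allowed $m$. When the Kuhn–Tucker conditions have a unique root, step II is the usual one. Otherwise it selects a root with the highest objective. Define
$$\operatorname{err}(p)=\|p-E'\|+\sup|y-g(k,z)|+\sup|\lambda_p-\lambda(k,z)|,$$
where the suprema run over all $k\in K$, $z\in Z$ and $y\in Y_P(k,z)$.

## 3. Asymptotic Results for Projection Algorithms with Inequality Constraints

### 3.1 The Structure of the Error

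The analysis measures how far a candidate $P$ is from being supported by the true marginal values. For continuous $P$ and $r$, define
$$M(P)=\max_{z,y,y'}\Big\{P(y)-P(y')-\nabla E(y')\cdot(y-y')-\big(\nu+\tfrac\eta4\big)|y-y'|^2\Big\},$$
$$\delta(P)=2\sqrt{M(P)/\eta},\qquad [r]=\max_{z,y,y'}\Big\{r(y)-r(y')-\tfrac\eta4|y-y'|^2\Big\}.$$
Let $\gamma=\eta/(4L+\eta)$ under 2A, and $\gamma=1-\beta$ under 2B.

**Lemma 3.1:** Under Assumption 1 and either 2A or 2B:

a) Every $y\in Y_P(k,z)$ satisfies $|y-g(k,z)|\le\delta(P)$.

b) For $0\le t\le1$,
$$M\big((1-t)E+t\,QSP+r\big)\le(1-\gamma)M(P)+[r].$$

c) If $P$ is $C^1$, then $\delta(P)\le2\|\nabla P-\nabla E\|/\eta$.

*Proof:* see the Appendix.

The lemma does not require $P$ to be concave. In each application $r$ is the approximation error, and the task is to bound $[r]$ by roughly $\delta/N+1/N^2$. Since $M$ is proportional to $\delta^2$, this forces $\delta$ to be roughly $1/N$.

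### 3.2 Main Results

**Theorem 3.1:** Let Assumptions 1 and 2A hold, and let $\Pi$ satisfy (1). Put
$$\alpha=\|W-\Pi W\|+\zeta,\qquad\Delta=\frac{8\kappa L}{\gamma\eta}+4\sqrt{\frac{\alpha}{\gamma\eta}} .$$
From any initial guess, Algorithm 1 satisfies
$$\|g_t-g\|\le\Delta+(1-\gamma/4)^t\,\delta(QV_0),\qquad\|\lambda_t-\lambda\|\le L(3+L/\eta)\|g_t-g\|,$$
$$\limsup_{t\to\infty}\|V_t-W\|\le\frac{\kappa L\Delta+\alpha}{1-\beta}.$$
The equation $V=\Pi TV$ has a solution. Every solution satisfies these bounds with $\zeta=0$ and without the transient term.

In particular, for tensor Chebyshev collocation, every solution $V$ has policy and shadow price errors at most $C\log^nN/N$, and
$$\|V-W\|\le\frac{C\log^{2n}N}{(1-\beta)N^2},$$
where $C$ depends only on $K$, $L$ and $\eta$.

*Proof:* see the Appendix.

No condition on $\|\Pi\|$ appears. Chebyshev collocation therefore attains, up to logarithms, the order proved by Santos and Vigo-Aguiar for a monotone scheme with interior solutions. It also has no spurious solutions far from $W$, which matters when the equations are solved by Newton's method.

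**Theorem 3.2:** Let $n=1$, and let Assumptions 1 and 2A hold. For all $N'\ge N\ge2$ and any continuous $p_0$, Algorithm 2 satisfies
$$\operatorname{err}(p_t)\le C\,\frac{\log N}{N}+C(1-\gamma/4)^t\|p_0-E'\|,$$
where $C$ depends only on $K$, $L$, $\eta$ and $\phi$. The PEA has a solution, and every solution satisfies $\operatorname{err}(p)\le C\log N/N$.

*Proof:* see the Appendix.

This does not follow from Theorem 3.1. The PEA samples a derivative, which may be discontinuous, so the proof must control its variation on short intervals.

**Theorem 3.3:** Let Assumptions 1 and 2B hold.

a) Suppose Assumption 3 holds and $N'=N$. There is a constant $C$ such that, for all large $N$, the PEA has a solution with
$$\operatorname{err}(p)\le C\,\frac{(\log N)^C}{N}.$$
For each $\sigma\in(0,1)$ and all large $N$, a bound of this form holds uniformly over all solutions with $\|p-E'\|\le N^{-\sigma}$.

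b) For each $\Lambda>0$ there are $C$ and $N_0$ such that, for $N'\ge N\ge N_0$, every solution with $\partial p/\partial y\le\Lambda$ on $K\times Z$ satisfies $\operatorname{err}(p)\le C\log N/N$. Assumption 3 is not needed.

*Proof:* see the Appendix.

Part (a) establishes convergence in the model of Christiano and Fisher, under the stated assumptions. The bounds hold uniformly in the state, including where the constraint starts to bind. Part (b) has a hypothesis that can be checked on a computed solution. It holds with $\Lambda=L/\beta$ whenever the fitted one period objective is concave on $K$.

**Remark 1:** The powers of $N$ for $W$ and $E'$ cannot be improved. Take a single shock and let $\phi$ be the identity.

- With $K=[-1,1]$, $\Gamma=[0,1]$ and $u=-\frac12(y-k/2)^2$, Assumptions 1 and 2A hold, and $W=-\frac18\min\{k,0\}^2$.
- With $K=[1,4]$, $\rho=\frac12$ and $u=-\frac12(y-1-k/6)^2$, Assumptions 1, 2B and 3 hold, and $W=-\frac1{18}\max\{k-3,0\}^2$.

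In both cases the myopic choice leads to a state where $W$ takes its maximal value zero, which verifies the formulas. By the classical results on approximation of truncated powers (Timan, 1963, Ch. 7), polynomials of degree less than $N$ stay at distance at least $c/N^2$ from $W$ and $c/N$ from $W'$.

**Remark 2:** Suppose $E'>0$, and let $\phi=\exp$ on a neighborhood of the range of $\log E'$. For large $N$, the accurate solutions above, and the associated $Qm$, take values where $\psi=\log$. They therefore solve the equations with the unmodified exponential.

## 4. Conclusions

Monotonicity and shape preservation are sufficient for a stable approximation of the Bellman equation. In strongly concave models with borrowing constraints they are not necessary, because the maximization step supplies the stability. Under irreversibility the same mechanism works once the feedback through the binding region is controlled. In both cases the policy and the multiplier are approximated uniformly in the state.

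The results have limits. Theorems 3.1 and 3.2 place the iterates near the true solution, but do not show that they converge for fixed $N$. Theorem 3.3 concerns solutions rather than iterates, and it does not exclude distant solutions that violate the condition in part (b). The logarithmic exponent in part (a) depends on the model and may be large, so that bound is asymptotic. General state dependent constraints, polynomial approximation in a continuous shock, and Marcet's parameterization in terms of the current state remain open.

## References

Bokanowski, O., Picarelli, A. and Reisinger, C. *"High-Order Filtered Schemes for Time-Dependent Second Order HJB Equations"*, arXiv:1611.04939, 2016.

Christiano, L. J. and Fisher, J. D. M. *"Algorithms for Solving Dynamic Models with Occasionally Binding Constraints"*, Journal of Economic Dynamics and Control, 2000, 24(8), 1179-1232.

Ferretti, R. *"Convergence of Semi-Lagrangian Approximations to Convex Hamilton–Jacobi Equations under (Very) Large Courant Numbers"*, SIAM J. Numerical Analysis, 2002, 40.

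Graham, S. W. and Kolesnik, G. *"Van der Corput's Method of Exponential Sums"*, Cambridge University Press, 1991.

Judd, K. L. *"Projection Methods for Solving Aggregate Growth Models"*, Journal of Economic Theory, 1992, 58.

Judd, K. L. and Solnick, A. *"Numerical Dynamic Programming with Shape-Preserving Splines"*, Manuscript, 1994.

Kristensen, D., Mogensen, P. K., Moon, J. M. and Schjerning, B. *"Solving Dynamic Discrete Choice Models Using Smoothing and Sieve Methods"*, arXiv:1904.05232, 2020.

Marcet, A. and Marshall, D. A. *"Solving Nonlinear Rational Expectations Models by Parameterized Expectations: Convergence to Stationary Solutions"*, Manuscript, 1994.

McKenzie, L. W. *"Optimal Economic Growth, Turnpike Theorems and Comparative Dynamics"*, Handbook of Mathematical Economics, Vol. 3, 1986.

Munos, R. and Szepesvári, C. *"Finite-Time Bounds for Fitted Value Iteration"*, Journal of Machine Learning Research, 2008, 9.

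Nessyahu, H. and Tadmor, E. *"The Convergence Rate of Approximate Solutions for Nonlinear Scalar Conservation Laws"*, SIAM J. Numerical Analysis, 1992, 29.

Pierri, D. *"Theoretical Error Bounds for the Value and Policy Function Iteration Algorithms: An Application for Recursive Dynamic Models with Inequality Constraints"*, Manuscript, n.d.

Santos, M. S. and Vigo-Aguiar, J. *"Analysis of a Numerical Dynamic Programming Algorithm Applied to Economic Models"*, Econometrica, 1998, 66(2), 409-426.

Stachurski, J. *"Continuous State Dynamic Programming via Nonexpansive Approximation"*, Computational Economics, 2008, 31.

Timan, A. F. *"Theory of Approximation of Functions of a Real Variable"*, Pergamon, 1963.

Topkis, D. M. *"Supermodularity and Complementarity"*, Princeton University Press, 1998.

Tsitsiklis, J. N. and Van Roy, B. *"Feature-Based Methods for Large Scale Dynamic Programming"*, Machine Learning, 1996, 22.

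Warin, X. *"Some Non Monotone Schemes for Hamilton-Jacobi-Bellman Equations"*, arXiv:1312.5052, 2013.

Wright, B. D. and Williams, J. C. *"The Economic Role of Commodity Storage"*, Economic Journal, 1982, 92.

## Appendix

### Proof of Lemma 2.1

The function $W-\nu|k|^2$ is the value function for the concave return $u+\nu(\beta|y|^2-|k|^2)$, and $\Gamma$ has a convex graph. It is therefore concave. Consequently $u+\beta E$ is $\eta$-strongly concave in $y$, and its maximizer over any fixed compact convex set is unique and $(L/\eta)$-Lipschitz in $k$. This gives the claim on $g$ under 2A. Under 2B, $g$ is the larger of $\rho k$ and the maximizer over $K$.

Under 2A, $W+\frac L2|k|^2$ is a maximum of convex functions. The distributional Hessian of $W$ thus lies between $-L$ and $2\nu\le L$, so $\nabla W$ is $L$-Lipschitz.

Under 2B, let $k_0\in(a,b)$ and let $(k_i)$ be the optimal plan. Since $a<g<b$, the plans $k_i\pm\rho^ix$ are feasible for small $x$. Hence $W(k_0+x)+W(k_0-x)-2W(k_0)\ge-Cx^2$, with $C$ independent of $k_0$. Together with the concavity above, this makes $W'$ Lipschitz.

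Finally, for interior $k$ and $k'$ near $k$, the choice $g(k)+\rho(k'-k)$ is feasible at $k'$. Its payoff touches $W$ from below at $k$. Differentiation gives the formula for $\nabla W$, which extends to the boundary by continuity. ■

### Proof of Lemma 2.2

Regard $f$ as an even $2\pi$-periodic function of the angle, and extend the nodes to $1\le j\le2N'$. Discrete orthogonality gives
$$\Pi f(\theta)=\frac1{2N'}\sum_{j=1}^{2N'}f(\theta_j)D(\theta-\theta_j),\qquad D(x)=\sum_{|l|<N}e^{ilx}=\frac{\sin((N-\frac12)x)}{\sin(x/2)}.\tag{A.1}$$

Let $H$ be the indicator of a half line in $k$ with endpoint $s\in K$. Fix $\theta\in[0,\pi]$ and put $d=|\theta-\vartheta(s)|$. Since $\Pi1=1$, we may replace $H$ by $1-H$ and assume $H(\theta)=0$. The sum for $\Pi H$ then runs over an arc at distance at least $d$ from $\theta$.

Sums of $e^{\pm i(N-1/2)\theta_j}$ over consecutive $j$ are at most $2N'/N$ in modulus. On the arc, the supremum and variation of $1/\sin(x/2)$ are $O(1/d)$, and those of its derivative are $O(1/d^2)$. Summation by parts gives
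$$|\Pi H(\theta)|\le\frac C{Nd},\qquad|(\Pi H)'(\theta)|\le\frac Cd+\frac C{Nd^2}.$$
If $d<1/N$, apply this to the nodes farther than $1/N$ from $\theta$. The remaining $O(N'/N)$ nodes contribute $O(1)$ and $O(N)$ respectively. In terms of $k$, it follows that
$$|\Pi H-H|(k)\le\frac C{1+N|k-s|}\ \text{ on }K,\qquad|(\Pi H)'(k)|\le\frac{CN}{1+N|k-s|}\ \text{ on }K'.$$

A function of bounded variation is a constant plus a superposition of such steps. Here the total variation measure $\mu$ of the superposition satisfies $\mu(J)\le B(|J|+\delta)$. Put $\Phi(k)=\int(1+N|k-s|)^{-1}d\mu(s)$. Then $|\Pi f-f|\le C\Phi$ on $K$, and $|(\Pi f)'|\le CN\Phi$ on $K'$. By Fubini's theorem,
$$\int_J\Phi\le\int_{|x|\le b-a}\frac{\mu(J-x)}{1+N|x|}\,dx\le CBh(|J|+\delta).$$
This proves the first and third bounds. Splitting $K$ into intervals of length $\delta+h$ around $k$ gives
$$\Phi(k)\le CB(\delta+h)+CB\sum_{1\le i\le CN}\frac1{Ni},$$
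which proves the second. ■

### Proof of Lemma 3.1

Fix $z,k,k'$. Let $y\in Y_P(k,z)$, $y'=g(k',z)$, $d=|y-y'|$ and
$$G=SP(k)-SP(k')-\nabla W(k')\cdot(k-k')-\nu|k-k'|^2 .$$
With derivatives evaluated at $(k',y')$, Assumption 1 gives
$$u(k,y)-u(k',y')\le u_k\cdot(k-k')+u_y\cdot(y-y')+\nu|k-k'|^2-(\beta\nu+\tfrac\eta2)d^2.\tag{A.2}$$
The function $u(k,y)+\beta E(y)-W(k)$ attains its maximum over the convex graph of $\Gamma$ at $(k',y')$. Therefore
$$u_k\cdot(k-k')+(u_y+\beta\nabla E(y'))\cdot(y-y')\le\nabla W(k')\cdot(k-k').$$
Combine these inequalities with $SP(k')\ge u(k',y')+\beta P(y')$ and the definition of $M$. The result is
$$G\le\beta M(P)-\tfrac\eta4d^2.\tag{A.3}$$
For $k=k'$ we have $G=0$, which proves (a).

Under 2A, $y$ is also feasible at $k'$, so $SP(k)-SP(k')\le u(k,y)-u(k',y)$. We also have $\nabla W(k')=u_k$ and
$$u(k',y)\ge u(k',y')+u_y\cdot(y-y')-\tfrac L2d^2.$$
With (A.2), these give $G\le Ld^2$. Average this bound and (A.3), with weights $\gamma$ and $1-\gamma$. The terms in $d^2$ cancel, leaving $G\le(1-\gamma)M(P)$. Under 2B the same conclusion is immediate from (A.3).

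Taking expectations gives
$$QSP(k)-QSP(k')-\nabla E(k')\cdot(k-k')-\nu|k-k'|^2\le(1-\gamma)M(P).$$
Since $E-\nu|k|^2$ is concave, this inequality also holds with $E$ in place of $QSP$ and zero on the right. Taking a convex combination and adding $r$ proves (b).

For (c), let $\varepsilon=\|\nabla P-\nabla E\|$. The same concavity gives $M(P)\le\sup_{x\ge0}(\varepsilon x-\eta x^2/4)=\varepsilon^2/\eta$. ■

### Proof of Theorem 3.1

**Part 1: Bound of the approximation error**

For any continuous $V$, the function $TV$ is a maximum of uniformly Lipschitz functions of $k$. At an interior point of differentiability its gradient is $u_k(k,y)$, for any maximizer $y$. Hence $|\nabla TV-\nabla W|\le L|y-g|$ almost everywhere.

Write $\delta_t=\delta(QV_t)$. Lemma 3.1(a) gives $\operatorname{Lip}(TV_t-W)\le L\delta_t$. By (1) and the linearity of $\Pi$,
$$\|V_{t+1}-TV_t\|\le\kappa L\delta_t+\alpha.\tag{A.4}$$

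**Part 2: Bound of the iterates**

Apply Lemma 3.1(b) with $r=Q(V_{t+1}-TV_t)$ and $[r]\le2\|r\|$:
$$\delta_{t+1}^2\le(1-\gamma)\delta_t^2+\frac8\eta(\kappa L\delta_t+\alpha)\le\Big(1-\frac\gamma2\Big)\delta_t^2+\frac{32\kappa^2L^2}{\gamma\eta^2}+\frac{8\alpha}\eta .$$
Thus $\delta_t^2\le(1-\gamma/2)^t\delta_0^2+\Delta^2$, which gives the policy bound. The value bound follows from
$$\|V_{t+1}-W\|\le\beta\|V_t-W\|+\kappa L\delta_t+\alpha .$$

By Lemma 2.1, $\lambda$ is given by the formula for $\lambda_t$ with $g$ in place of $g_t$. Also $|g_t(g_t(k))-g(g(k))|\le(1+L/\eta)\|g_t-g\|$. Since $\nabla u$ is $L$-Lipschitz, the bound for $\lambda_t$ follows.

**Part 3: Solutions**

The argument of Part 1 also gives
$$\|\Pi TV-W\|\le\beta\|V-W\|+\kappa L\operatorname{diam}K+\|W-\Pi W\|.$$
So $\Pi T$ maps the intersection of the range of $\Pi$ with a large closed ball around $W$ into itself. Brouwer's theorem provides a fixed point. Any fixed point is a constant sequence of iterates with $\zeta=0$, and letting $t\to\infty$ gives its bounds. The Chebyshev rates follow from (2). ■

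### Proof of Theorem 3.2

Here and in the next proof, extend $m$ from the nodes to all of $K$ by any choice allowed in step II.

Lemma 2.2 has the following consequence. Suppose $\operatorname{Var}(F;J)\le B(|J|+\delta)$ for all $J$, and let $r$ be an antiderivative of $\phi(\Pi\psi(F))-F$. Since $\phi$ and $\psi$ are Lipschitz,
$$|r(y)-r(y')|\le CBh(|y-y'|+\delta),\qquad[r]\le C(B^2h^2+Bh\delta),\qquad\|r'\|\le CB(\delta+h).\tag{A.5}$$
Also, Lemma 3.1(a) and (c) give $\operatorname{err}(p)\le C\|p-E'\|$.

Let $P_t$ be an antiderivative of $p_t$, and put $\delta_t=\delta(P_t)$. The number $m(k)+Lk$ is a subgradient at $k$ of the convex function $SP_t+\frac L2k^2$. It is therefore nondecreasing in $k$, and $m=(SP_t)'$ almost everywhere. Moreover $|m-W'|\le L\delta_t$. For $J=[k',k]$ these facts give
$$\operatorname{Var}(m;J)\le m(k)-m(k')+2L|J|\le3L|J|+2L\delta_t .$$

Apply (A.5) with $F=Qm$ and $r=P_{t+1}-QSP_t$. Lemma 3.1(b) yields
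$$\delta_{t+1}^2\le(1-\gamma)\delta_t^2+C(h^2+h\delta_t)\le(1-\gamma/2)\delta_t^2+Ch^2 .$$
The last bound in (A.5) gives $\|p_{t+1}-E'\|\le C(\delta_t+h)$. Since $\delta_0\le2\|p_0-E'\|/\eta$, this proves the bound for the iterates, and hence for solutions.

For existence, let $x$ be an array of nodal values and put $p_x=\phi(\Pi\psi(x))$. Let $\Psi(x)$ be the set of nodal arrays $Qm$ allowed for $p_x$. It is nonempty, compact and convex, and $\Psi$ has a closed graph by the Theorem of the Maximum. Its range is bounded because $u_k$ is bounded. Kakutani's theorem gives $x\in\Psi(x)$, and $p_x$ is a solution. ■

### Proof of Theorem 3.3

**Part 1: Preliminary estimates**

The function $SP$ is Lipschitz. Let $k\ne a/\rho$ be an interior point of differentiability. As $k$ varies, keep the maximizer fixed if the irreversibility constraint is slack, and move it along $y=\rho k$ if it binds. The resulting payoff touches $SP$ from below, so $(SP)'(k)=m(k)$.

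Since $u_{ky}>0$ and $\Gamma$ is increasing in $k$, every selection from $Y_P$ is nondecreasing (Topkis, 1998). A variation sum is convex in the values of $m$. Hence a variation bound that holds for every selection also holds when ties are mixed.

Fix a compact interval $K'\subset(a,b)$ whose interior contains the range of $g$, and write $\delta=\delta(P)$. If $\delta$ is small, all maximizers lie in $K'$. At each of them, $\lambda_p\ge0$ and $\lambda_p(y-\rho k)=0$, and the corresponding value of $m$ is $u_k+\rho u_y+\beta\rho\,p(y)$.

For an interval $J$, let $J^*$ be the smallest interval containing $Y_P(k,z)$ for all $k\in J$. Then $|J^*|\le C(|J|+\delta)$, and
$$\operatorname{Var}(m;J)\le C(|J|+\delta)+\operatorname{Var}(p;J^*),\tag{A.6}$$
$$\|m-W'\|\le C\delta+\beta\rho\sup_{K'\times Z}|p-E'|.\tag{A.7}$$
If the constraint is slack at every maximizer for every $k\in J$, the last term of (A.6) can be dropped, since each maximizer then gives the value $u_k$.

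Parts 2 to 5 prove the following claim, in which $\Pi$ is interpolation and Assumption 3 holds. Write $x\lesssim y$ for $x\le C(\log N)^Cy$. The positive constants $C$ and $c$ may change between lines and may depend on $\sigma$, but not on $N$, $t$, $p$ or $m$.

*Claim.* Suppose $t\in[0,1]$, $m$ is allowed for $p$, and
$$p=\phi(\Pi f),\qquad f=\psi\big(E'+t(Qm-E')\big),\qquad\varepsilon:=\|p-E'\|\le N^{-\sigma}.$$
Then $\varepsilon\lesssim1/N$ for large $N$.

By Lemma 3.1(c), $\delta\le C\varepsilon$, so (A.6) and (A.7) apply. Put $v=\psi(E')$ and $w=f-v$. Then $v$ is Lipschitz and $\|w\|\le C\varepsilon$.

For a function $x$ on the nodes, define
$$\langle x\rangle=\max_{z,\,i\le i'}\Big|\sum_{j=i}^{i'}(-1)^jx(k_j)\Big|,\qquad\|x\|_*=\max_z\Big\{\max_j|x(k_j)|+\sum_j|x(k_{j+1})-x(k_j)|\Big\}.$$
Pairing consecutive terms shows that $\langle x\rangle\le\|x\|_*$. Let $X=1+\langle w\rangle$. The main task is to show that $X\lesssim1$.

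**Part 2: Bound of the variation in terms of $X$**

Let $\tau=(1-\rho)a/3$ and $a_i=a+i\tau$ for integers $i$. Then $\rho a_i\le a_{i-3}$ for $i\ge0$. Fix $H$ with $a_H>b$.

For $y\in K$ with $y\le a_{i-2}$, the Lagrange formula gives
$$\Pi\big(x\mathbf 1_{[a_{i-1},b]}\big)(y)=A(y)\cos(N\vartheta(y)),\qquad A(y)=\frac1N\sum_{k_j\ge a_{i-1}}\frac{(-1)^{j-1}x(k_j)\sin\theta_j}{\cos\vartheta(y)-\cos\theta_j}.\tag{A.8}$$
The denominators are affine in $y$ and bounded away from zero. Summation by parts gives $|A|+|A'|\le C\langle x\rangle/N$.

We show by induction on $i$ that
$$\operatorname{Var}(m;J)\lesssim X(|J|+\delta)\tag{A.9}$$
for all $z$ and all $J\subset K\cap[a,a_i]$. The case $i=0$ is trivial. Assume the case $i-1$, with $a_{i-1}<b$. The same bound then holds for $f$ on $[a,a_{i-1}]$. Write
$$f=f(\min\{\cdot,a_{i-1}\})+\big(f-f(a_{i-1})\big)\mathbf 1_{[a_{i-1},b]}.$$
Apply Lemma 2.2 to the first term and (A.8) to the second, noting that $\langle f-f(a_{i-1})\rangle\le CX$. This gives the bound in (A.9) for $\Pi f$, and hence for $p$, on $K'\cap[a,a_{i-2}]$.

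Now let $J\subset K\cap[a,a_i]$. After splitting $J$ into a bounded number of pieces, we may assume $|J^*|\le\tau$. If the constraint binds at some maximizer, then $J^*$ contains a point no larger than $a_{i-3}$, so $J^*\subset K'\cap[a,a_{i-2}]$. Otherwise the last term of (A.6) is absent. In both cases (A.6) completes the induction.

After at most $H$ steps, the bound in (A.9) holds on all of $K$ for $m$, $f$ and $w$. By Lemma 2.2 it also holds on $K'$ for $\Pi f$ and $p$.

**Part 3: A linear equation for the error**

Call a function $s$ a *remainder* if $\|s\|_*\lesssim1+N^{-c}X$.

Let $B_z=\{k:\lambda(k,z)>0\}$. By Assumption 3, the disjoint relatively open sets $B_z$ and $\{g>\rho k\}$ cover $K\setminus\mathcal F$. Hence $B_z$ is a finite union of intervals, and $\rho k=g(k,z)\in K'$ on it. We first show that
$$m(k,z)-W'(k,z)=\beta\rho\,\mathbf 1_{B_z}(k)\,(p-E')(\rho k,z)+\text{remainder}.\tag{A.10}$$

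At distance at least $N^{-\sigma/(2q)}$ from $\mathcal F$, either $\lambda$ or $g-\rho k$ is at least $cN^{-\sigma/2}$. Their computed counterparts differ from them by $O(N^{-\sigma})$. At such points the constraint therefore binds for $p$ exactly on $B_z$.

Where it binds, (A.10) holds with zero remainder. On each interval where it is slack, $m-W'$ has bounded variation by (A.6). The rest of $K$ consists of a bounded number of intervals of length $O(N^{-c})$, on which Part 2 bounds the variation of both terms by $\lesssim N^{-c}X$. All terms are bounded, so the junctions contribute $O(1)$. This proves (A.10).

Next put $e=\Pi f-v=\Pi w+(\Pi v-v)$. We have $\|e\|\le C\varepsilon$ and $\operatorname{Var}(e;K')\lesssim X$. Both partial derivatives of $\phi(v+e)-\phi(v)-\phi'(v)e$, as a function of $(v,e)$, are $O(\varepsilon)$. Also $\operatorname{Var}(\Pi v-v;K')\lesssim1$ by Lemma 2.2. Thus, on $K'$, the function $p-E'$ equals $\phi'(v)\Pi w$ up to a bounded term of variation $\lesssim1+\varepsilon X$.

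The same expansion of $\psi$ shows that $w=t\psi'(E')Q(m-W')$ up to a remainder. Combining these facts,
$$w(k,z)=\sum_{z'}\chi(k,z,z')\,(\Pi w)(\rho k,z')+s(k,z),$$
where $s$ is a remainder and
$$\chi=t\beta\rho\,Q(z,z')\,\psi'(E'(k,z))\,\phi'(v(\rho k,z'))\,\mathbf 1_{B_{z'}}(k).$$
The coefficient $\chi$ is uniformly bounded and Lipschitz on each of finitely many fixed intervals. It vanishes unless $\rho k\in K'$.

Define an operator on nodal functions by
$$(\mathcal Lx)(k,z)=\sum_{z'}\chi(k,z,z')\,\Pi\big(x\mathbf 1_{[a,a_{i-1})}\big)(\rho k,z')\qquad\text{for }k\in[a_{i-1},a_i).$$
Its values on one cell depend only on earlier cells, so $\mathcal L^H=0$. Lemma 2.2 with $\delta=1$, applied to the broken line through the truncated nodal values, gives $\|\mathcal Lx\|_*\lesssim\|x\|_*$.

By (A.8), the omitted nodes contribute a term $(X/N)\omega_0$. Here $\omega_0$ is $\cos(N\vartheta(\rho k))$ times a uniformly bounded, piecewise Lipschitz coefficient. Therefore
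$$w=\sum_{l=0}^{H-1}\mathcal L^l\Big(s+\frac XN\omega_0\Big),\qquad X\lesssim1+N^{-c}X+\frac XN\sum_{l=0}^{H-1}\langle\mathcal L^l\omega_0\rangle.\tag{A.11}$$

**Part 4: Bound of the oscillating term**

We show that $\langle\mathcal L^l\omega_0\rangle=O(N^{1-c})$ for $l<H$. A *wave of order* $l\ge1$ is a function
$$\omega(k)=\mathbf 1_J(k)A(k)e^{iN\Theta(k)},\qquad\Theta(k)=\sum_{j=0}^ln_j\,\vartheta(\rho^jk).$$
The interval $J\subset K$ and the integers $n_j$ do not depend on $N$, and they satisfy $\rho^lJ\subset K'$ and $n_l=\pm1$. The amplitude $A$ is uniformly bounded and Lipschitz.

For each $z$, $\omega_0$ is a finite sum of waves of order one. A piece supported on a single point has bounded $\|\cdot\|_*$ norm and can be ignored, so assume that $J$ has positive length.

*The frequency is not constant.* Regard $\Theta$ as a function of $\theta=\vartheta(k)$, and put $\xi=d\Theta/d\theta$. For $1\le j\le l$, the closure of $\rho^jJ$ lies in $(a,b)$. Hence $\xi$ is analytic on a neighborhood of the closure of $\vartheta(J)$.

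If $\xi$ were constant, $\sum_{j=1}^ln_j\rho^j\vartheta'(\rho^jk)$ would be a constant multiple of $\vartheta'(k)$ on the interior of $J$. By analytic continuation the identity would hold on $(a\rho^{-l},b)$. But $\vartheta'(k)=-[(k-a)(b-k)]^{-1/2}$, so as $k\downarrow a\rho^{-l}$ the term $j=l$ is the only unbounded one. This is a contradiction.

It follows that $\xi$ is piecewise monotone and is an odd integer at only finitely many points. Let $\mathcal F_1$ consist of these points, the endpoints of $\vartheta(J)$, and $0,\pi$. Zeros of a nonzero analytic function have finite order. So for some $q_1\ge1$, on $\vartheta(J)$,
$$\operatorname{dist}(\xi(\theta),2\mathbb Z+1)\ge c\operatorname{dist}(\theta,\mathcal F_1)^{q_1}.$$

*Alternating sums are small.* We use the Kusmin–Landau inequality (Graham and Kolesnik, 1991, Theorem 2.1). If $G$ is $C^1$ on an interval, and $G'$ is monotone and stays at distance at least $\varpi>0$ from the integers, then $|\sum_je^{2\pi iG(j)}|\le C/\varpi$, the sum being over the integers of that interval.

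Take $G(j)=j/2+N\Theta(\theta_j)/(2\pi)$, so that $G'=(1+\xi)/2$, and remove $A$ by summation by parts. Over any interval at distance at least $d$ from $\mathcal F_1$,
$$\Big|\sum_j(-1)^j\omega(\theta_j)\Big|\le Cd^{-q_1}.\tag{A.12}$$
Only $O(Nd+1)$ nodes lie within $d$ of $\mathcal F_1$. Choosing $d=N^{-c_1}$ with $c_1=1/(q_1+1)$ gives
$$\langle\omega\rangle\le CN^{1-c_1}.\tag{A.13}$$

*Interpolation nearly preserves waves.* On each component of $\vartheta(J)\setminus\mathcal F_1$, let $\ell$ be the integer with $|\xi-2\ell|<1$, and put
$$\tilde\omega(\theta)=(-1)^\ell e^{-2i\ell N\theta}\omega(\theta).$$
Set $\tilde\omega=0$ elsewhere. This is a finite sum of waves of order $l$, and it agrees with $\omega$ at the nodes outside $\mathcal F_1$. We claim that, for some $c>0$,
$$|\Pi\omega(\theta)-\tilde\omega(\theta)|\le CN^{-c}\quad\text{whenever }d:=\operatorname{dist}(\theta,\mathcal F_1)\ge N^{-c}.\tag{A.14}$$

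For $N'=N$, the kernel in (A.1) is
$$D(\theta-\theta_j)=(-1)^j\Big[\cos N\theta\,\cot\frac{\theta-\theta_j}2+\sin N\theta\Big].$$
Consider an arc at distance at least $R$ from $\theta$, on which the alternating partial sums of the data are bounded by $B$. By summation by parts, it contributes at most $CB/(NR)$ to (A.1).

By (A.13), the nodes farther than $d/2$ from $\theta$ contribute $O(N^{-c_1}/d)$. These include all the reflected nodes. This proves (A.14) if $\theta\notin\vartheta(J)$.

Suppose now that $\theta\in\vartheta(J)$, and let $R=N^{-2/3}$. By (A.12), the nodes at distance between $R$ and $d/2$ contribute $O(d^{-q_1}N^{-1/3})$. Let $j_0$ be an integer nearest to $N(\xi(\theta)-2\ell)$, and put
$$e_0(x)=\tilde\omega(\theta)e^{ij_0(x-\theta)}.$$
If $c$ is small and $N$ is large, $1-|j_0|/N$ is at least a positive multiple of $d^{q_1}$. Hence the sum (A.1), applied to $e_0$, returns exactly $\tilde\omega(\theta)$. The alternating partial sums of $e_0$ are $O(d^{-q_1})$, so the nodes beyond $R$ contribute $O(d^{-q_1}N^{-1/3})$ to that sum.

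Within distance $R$ of $\theta$, Taylor's theorem gives $|\tilde\omega-e_0|\le C(R+NR^2)=O(N^{-1/3})$. The absolute weights in (A.1) sum to $O(\log N)$. Altogether,
$$|\Pi\omega(\theta)-\tilde\omega(\theta)|\le C\big(N^{-c_1}/d+d^{-q_1}N^{-1/3}+N^{-1/3}\log N\big),$$
which proves (A.14) for small $c$.

*Iteration.* At the points excluded in (A.14), the difference is $O(\log N)$. Only $O(N^{1-c/2})$ nodes $k_j$ have $\rho k_j$ among those points. Moreover, $\chi(k)\tilde\omega(\rho k)$ is a finite sum of waves of order $l+1$, and the restriction of a wave to an interval is again a wave.

Thus $\mathcal L\omega$ is a finite sum of waves plus a function $x$ with $\sum_j|x(k_j)|=O(N^{1-c})$, for a smaller $c$. For this function, $\langle\mathcal L^ix\rangle\le\|\mathcal L^ix\|_*\lesssim N^{1-c}$ for all $i<H$. Induction and (A.13) give $\langle\mathcal L^l\omega_0\rangle=O(N^{1-c})$ for $l<H$.

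**Part 5: Bound of the error**

Inequality (A.11) now reads $X\lesssim1+N^{-c}X$, so $X\lesssim1$ for large $N$.

Define $r$ by $P=(1-t)E+t\,QSP+r$. By (A.9), we may apply (A.5) to $F=E'+t(Qm-E')$ with $B\lesssim1$. Lemma 3.1(b) gives
$$\gamma M(P)\le[r]\lesssim N^{-2}+\delta/N.$$
Hence $\delta\lesssim1/N$, and then $\|r'\|\lesssim1/N$. By (A.7),
$$\varepsilon\le\beta\rho\,\varepsilon+C\delta+\|r'\|.$$
Since $\beta\rho<1$, the Claim follows. Its case $t=1$ is the second assertion of (a).

**Part 6: Existence**

Let $p_x$ and $\Psi$ be as in the proof of Theorem 3.2, and let $x^*$ be the array of nodal values of $E'$. Choose a continuous $t(x)\in[0,1]$ that equals one when $\|x-x^*\|\le\frac12N^{-1/2}$ and zero when $\|x-x^*\|\ge N^{-1/2}$. The correspondence
$$x\mapsto x^*+t(x)(\Psi(x)-x^*)$$
has a closed graph, nonempty convex values and a bounded range. By Kakutani's theorem it has a fixed point $x$.

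We must have $\|x-x^*\|<N^{-1/2}$, since otherwise $t(x)=0$ and $x=x^*$. Consequently $\|p_x-E'\|\lesssim N^{-1/2}$, and the Claim applies with $\sigma=1/3$. Since $p_x$ interpolates $x$, it gives $\|x-x^*\|\lesssim1/N$. For large $N$ this forces $t(x)=1$, so $p_x$ is a solution with the stated accuracy. This proves (a).

**Part 7: Proof of (b)**

Let $p$ be a solution with $p'\le\Lambda$. Put $M=M(P)$ and $r=P-QSP$. Constants may now depend on $\Lambda$.

Using the definition of $M$ with $(y,y')$ in both orders gives $|\int_J(p-E')|\le M+C|J|^2$. Since $(p-E')'\le C$ almost everywhere, it follows that for $d>0$,
$$\begin{aligned}(p-E')(y)&\ge-M/d-Cd&&\text{if }y+d\le b,\\(p-E')(y)&\le M/d+Cd&&\text{if }y-d\ge a.\end{aligned}\tag{A.15}$$

Take first $d=(1-\rho)b$. Then $p\ge-C(1+M)$ at every point of $K$ of the form $\rho k$. The term $\mathbf 1_{\{\rho k>a\}}\max\{\lambda_p,0\}$ vanishes unless $y=\rho k$, so it is at most $C(1+M)$. Along a nondecreasing selection its total decrease is at most $C$, because $p'\le\Lambda$. Hence $\operatorname{Var}(m;K)\le C(1+M)$.

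The first inequality of (A.5), with $1$ in place of $\delta$, and Lemma 3.1(b) give
$$\gamma M\le[r]\le Ch(1+M).$$
For large $N$ this implies $M\le Ch$, so (A.6) and (A.7) apply.

Now take $d=\delta+h$ in (A.15). This gives $|p-E'|\le C(\delta+h)$ on $K'$. Together with $p'\le\Lambda$, it implies $\operatorname{Var}(p;J)\le C(|J|+\delta+h)$ for $J\subset K'$. By (A.6) the same bound holds for $m$ on $K$.

Then (A.5) and Lemma 3.1(b) give $\delta^2\le C(h^2+h\delta)$ and $\|r'\|\le C(\delta+h)$. Thus $\delta\le Ch$, and (A.7) yields
$$\|p-E'\|\le\|m-W'\|+\|r'\|\le Ch .$$
This proves (b). ■
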